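\documentclass[reqno]{amsart}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\G}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\ia}{_{i\to a}}
\newcommand{\ja}{_{j\to a}}
\newcommand{\ai}{_{a\to i}}
\newcommand{\bi}{_{b\to i}}
\newcommand{\pq}{_{p\to q}}
\newcommand{\ti}{^{(t)}}
\newcommand{\tp}{^{(t+1)}}
\newcommand{\tm}{^{(t-1)}}
\newcommand{\zz}{^{(0)}}

\title[A short derivation of AMP from belief propagation]{A short derivation of the AMP equations from belief propagation for $\ell_2$ minimisation}
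\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study belief propagation for the minimisation of $\|x\|_2$ under the constraint $y=Ax$, where $A$ is an $m\times N$ matrix with i.i.d.\ symmetric sub-Gaussian entries and the initial messages are centred bounded densities with four moments.

We give a short proof of a theorem of Genovese and Piana, in corrected form: at each fixed time, up to entrywise errors $N^{-1/2+o(1)}$, the variances of the messages are deterministic and the means solve the approximate message passing equations. The correction is a memory term in these equations. We show that the original equations, which lack it, are valid if and only if $\|y\|_2\le N^{o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

This note gives a short and rigorous passage from belief propagation (BP) to approximate message passing (AMP) for the $\ell_2$ minimisation problem. BP updates one probability density for each oriented edge of a factor graph \cite{MM}, while AMP updates one number for each node. The AMP equations descend from the TAP equations of spin glass theory \cite{TAP}, and their mathematical study was initiated in \cite{Bolt} and \cite{BM}.

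Donoho, Maleki and Montanari \cite{DMM} obtained AMP from BP by a heuristic argument in two steps (see also \cite{BM}). One first replaces the densities by Gaussians, and then expands their means in the weak dependence on the receiving node. For numerical messages with polynomial updates, the second step was made rigorous by Bayati, Lelarge and Montanari \cite[Proposition 3]{BLM} and by Jones and Pesenti \cite[Theorem 5.1]{JP}. These results do not apply to the iteration on densities.

That iteration is the subject of the work of Genovese and Piana \cite{GP}, which is the closest to this note and the only previous treatment of the problem that we know of. They analyse Gaussian initial data by a chaos expansion and the Wick theorem. They reach general initial data through an Edgeworth expansion, a second local limit theorem and a shadowing argument. The proof below is a single induction, based on one counting lemma and one local limit estimate.

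The main theorem of \cite{GP} needs a correction. Its recursion for the means omits the memory (Onsager) term and is false as printed, for instance when $y=(1,\dots,1)$. We prove the theorem with this term restored, for the same matrices and initial data and with the same order of error. We also prove the printed recursion for all the vectors $y$ for which it is true.

\subsection{Set up}\label{sect:setup}
Fix $\beta,v\zz,K>0$, and let $N\to\infty$ with $\delta:=m/N$ in a compact subset of $(0,1)$. We make the following assumptions.
\begin{itemize}
\item The entries of $A\in\R^{m\times N}$ are i.i.d.\ and symmetric, with variance $1/m$ and no atom at $0$. The sub-Gaussian norm of $\sqrt m A_{11}$ is at most $K$.
\item The vector $y\in\R^m$ is deterministic and $\max_a|y_a|\le1$.
\item The initial messages $\nu\zz\ia$, $i\in[N]$, $a\in[m]$, are deterministic densities with mean $0$ and variance $v\zz$. Their suprema and fourth moments are at most $K$.
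\end{itemize}
These are the hypotheses of \cite[Theorem 1.1]{GP}, with the uniformity of the bounds made explicit. Two further hypotheses made there, hypercontractivity of the law of $A$ and continuity of the initial densities, will not be needed.

The factor graph is the complete bipartite graph between the variable nodes $i,j\in[N]$ and the factor nodes $a,b\in[m]$. Given $A$, let $s_j$ be independent random variables with densities $\nu\ti\ja$. The BP equations are
\begin{equation}\label{eq:BP}
\begin{aligned}
\hat\nu\ti\ai&:=\text{the continuous density of }\ \frac1{A_{ai}}\Big(y_a-\sum_{j\ne i}A_{aj}s_j\Big),\\
\nu\tp\ia(s)&\propto e^{-\beta s^2}\prod_{b\ne a}\hat\nu\ti\bi(s).
\end{aligned}
\end{equation}

\subsection{Main result}
Denote by $x\ti\ia$ and $v\ti\ia$ the mean and the variance of $\nu\ti\ia$. For $t\ge0$ put
\[
v\ti:=\frac{v\zz(1-\delta)}{\delta^t(1-\delta)+2\beta v\zz(1-\delta^t)},\qquad
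\Delta\ti:=\frac{\delta}{2\beta v\ti+\delta},
\]
and let $\Delta^{(-1)}:=0$. The symbol $\OP$ is defined in Section \ref{sect:not}.

\begin{theorem}\label{th:main}
Under the assumptions of Section \ref{sect:setup}, for every fixed $t\ge0$ and uniformly in $(i,a)$,
\begin{equation}\label{eq:main}
v\ti\ia=v\ti+\OP(N^{-1/2}),\qquad x\ti\ia=X\ti_i+\OP(N^{-1/2}).
\end{equation}
Here $X^{(-1)}=X\zz=0$ and the vectors $X\ti$ solve the AMP equations
\begin{equation}\label{eq:AMP}
X\tp=X\ti+\Delta\ti A^T\big(y-AX\ti\big)+\frac{\Delta\ti\Delta\tm}{\delta}\big(X\ti-X\tm\big).
\end{equation}
\end{theorem}

The estimates \eqref{eq:main} are (1.13) and (1.14) of \cite{GP}. In equation (1.15) of that paper, the last term of \eqref{eq:AMP} is replaced by a remainder $\OP(N^{-1/2})$. However, at $t=1$ this term is $\delta^{-1}\Delta^{(1)}(\Delta\zz)^2A^Ty$, whose entries are of order one when $y=(1,\dots,1)$. A different choice of the approximating sequence does not help, as the next statement shows.

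\begin{proposition}\label{prop:memory}
Fix $t\ge1$. The following are equivalent.
\begin{itemize}
\item[i)] There are random vectors $W\ti,W\tp$ with $x^{(\tau)}\ia=W^{(\tau)}_i+\OP(N^{-1/2})$ for $\tau=t,t+1$ and, entrywise,
\begin{equation}\label{eq:nomemory}
W\tp=W\ti+\Delta\ti A^T\big(y-AW\ti\big)+\OP(N^{-1/2}).
\end{equation}
\item[ii)] For every $\varepsilon>0$ one has $\|y\|_2\le N^\varepsilon$ for all large $N$.
\end{itemize}
Under ii) one can take $W=X$ at all times.
\end{proposition}

\subsection{Overview of the proof}
We follow the heuristic computation of \cite{DMM}. The obstacle is that an error in the messages is summed over order $N^2$ edges at the next step, so an entrywise bound on it does not propagate. We therefore compute modulo errors that remain $\OP(N^{-1/2})$ after any fixed number of steps. The idea of justifying the heuristic through an equivalence relation preserved by the iteration is taken from \cite{JP}, where the relation is defined by diagrams. Here it is defined by duality, so that it also covers errors which are not polynomials in $A$.

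We condition on the moduli $|A_{ai}|$ and count walks that cover each edge an even number of times, as in Wigner's moment method. Only the crudest upper bound is required. It shows that three kinds of error are harmless: those of size $N^{-1/2}$ that depend only on the moduli, those of size $N^{-1}$ that do not depend on the receiving node, and all those of size $N^{-3/2}$.

It remains to check that a BP step differs from a Gaussian one by errors of these kinds. For this we expand the logarithm of each $\hat\nu\ti\bi$ to second order and absorb the corrections into the mean and variance of the new message. The new message is then within $N^{-3/2}$ of a Gaussian density. For $t\ge1$ the expansion takes place in the tail of a density, which we reach by Cram\'er's exponential tilting (see \cite[Chapter XVI]{Feller}).

\subsection{Outline of the paper}
Section \ref{sect:walks} contains the counting lemma and the rules for discarding errors. Section \ref{sect:gauss} treats one BP step, and Section \ref{sect:AMP} proves Theorem \ref{th:main}. Proposition \ref{prop:memory}, which plays no role in that proof, is established in Section \ref{sect:memory}. A classical bound on characteristic functions is proved in Appendix \ref{app}.

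\subsection{Notations}\label{sect:not}
The constants $c,C>0$ may depend on $t,\beta,v\zz,K$ and the range of $\delta$, but not on $N$ or on the nodes. The Gaussian density with mean $\mu$ and variance $\sigma$ is $\phi_{\mu,\sigma}$.

An event holds \emph{with high probability} (w.h.p.) if, for some $c>0$, its probability is at least $1-e^{-N^c}$ for all large $N$. We write $Y=\OP(N^\alpha)$ if, for each $\varepsilon>0$, $|Y|\le N^{\alpha+\varepsilon}$ w.h.p., where $c$ may depend on $\varepsilon$. For a family of variables the bound refers to the supremum over the family. Such bounds can be added and multiplied. The symbol is described in more than one way in \cite{GP}: we keep the slack $N^\varepsilon$ of Section 1.5 there, and the unspecified exponent of the sentence following Theorem 1.1. The $N$-independent prefactors in the remainders of that theorem are absorbed by the notation.

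The proof shows that all the messages, quotients and logarithms below are well defined w.h.p. A quantity is set to zero whenever it is undefined. The sub-Gaussian tail bound and the Bernstein inequality give
\begin{equation}\label{eq:conc}
\begin{gathered}
A_{ai}=\OP(N^{-1/2}),\\
\sum_{b\ne a}A_{bi}^2=1+\OP(N^{-1/2}),\qquad
\sum_{j\ne i}A_{aj}^2=\frac1\delta+\OP(N^{-1/2}).
\end{gathered}
\end{equation}
Finally, $\G$ is the $\sigma$-algebra generated by the moduli $|A_{ai}|$. Given $\G$, the signs of the entries of $A$ are independent and uniform.

\section{Tail control of sums over walks}\label{sect:walks}

In this section $p,q,r$ are nodes of either kind and $A_{ia}:=A_{ai}$. An \emph{array} is a family of random variables $u\pq$ indexed by the oriented edges. It is a \emph{vector} if it has the form $u\pq=U_p$. Arrays are multiplied entrywise, and those defined for only one orientation are extended by zero.

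For a walk $\gamma=(p_0,\dots,p_k)$ in the factor graph, with backtracking allowed, put $A_\gamma:=\prod_{l=1}^kA_{p_{l-1}p_l}$. A \emph{walk operator} is a map
\[
(Tu)\pq=\sum_{\gamma=(p_0,\dots,p_k):\ p_0=p}w(q,\gamma)\,A_\gamma\,u_{p_k\to p_{k-1}},\qquad p_{-1}:=q,
\]
where $k\ge0$ does not depend on $N$ and the weights $w$ are $\G$-measurable and $\OP(1)$. By concatenation of walks, a composition of walk operators is a walk operator. The case $k=0$ is multiplication by a weight. Two examples with $k=1$ are
\[
(Bu)\pq:=\sum_{r\ne q}A_{pr}u_{r\to p},\qquad (Ju)\pq:=A_{pq}u_{q\to p}.
\]
On vectors, $B+J$ acts as multiplication by $A$ or $A^T$.

\begin{definition}
An array $u$ is
\begin{itemize}
\item \emph{regular} if it is a sum of a fixed number of arrays $T\mathbf 1$, where $T$ is a walk operator and $\mathbf 1$ is the array of ones;
\item \emph{negligible} if $Tu=\OP(N^{-1/2})$ for every walk operator $T$, including the identity;
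\item \emph{small} if $u=\eta_1+\eta_2+\eta_3$, where $\eta_l=\OP(N^{-l/2})$, $\eta_1$ is $\G$-measurable and $\eta_2$ is a vector.
\end{itemize}
We write $u\equiv u'$ if $u-u'$ is negligible, and $u\approx u'$ if $u-u'$ is small.
\end{definition}

All three classes are closed under addition. By definition, walk operators preserve regular arrays and preserve the relation $\equiv$. The other rules we need are collected in the main result of this section.

\begin{proposition}\label{prop:rules}\leavevmode
\begin{itemize}
\item[i)] Regular arrays are $\OP(1)$.
\item[ii)] If $\eta$ is small and $u\equiv U+JU'$, where $U,U'$ are regular vectors, then $\eta u\equiv0$. In particular, small arrays are negligible.
\item[iii)] If $u\approx\kappa$ for a deterministic number $\kappa\in[c,C]$, then $1/u\approx1/\kappa$.
\item[iv)] If $\eta$ is small, or if $\eta=\OP(N^{-1})$, then $\sum_{r\ne q}A_{pr}^2\eta_{r\to p}$ is small.
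\end{itemize}
\end{proposition}

\begin{lemma}\label{lem:count}
Fix $k\ge0$ and weights $w$ as above. For each oriented edge $p\to q$, split the walks of length $k$ starting at $p$ into deterministic classes $\Gamma$. Then
\[
Q\pq:=\sum_\Gamma\Big(\sum_{\gamma\in\Gamma}w(q,\gamma)A_\gamma\Big)^2=\OP(1).
\]
\end{lemma}

\begin{proof}
Let $L=N^\varepsilon$ and $n=\lceil L\rceil$. We work on the event $\{\max|w|\le L,\ \max|A_{ai}|\le LN^{-1/2}\}$, which belongs to $\G$ and holds w.h.p. Expand $Q\pq^n$ as a sum over $2n$-tuples of walks from $p$. Each term is at most $L^{2n(k+1)}N^{-nk}$ in modulus. Its expectation given $\G$ vanishes unless every edge is traversed an even number of times in total.

In that case the union of the walks is a connected graph with at most $nk$ edges, so it has at most $nk$ nodes other than $p$. Such a tuple is obtained by choosing a list of $nk$ nodes and then sending each of the $2nk$ steps to $p$ or to a node of the list. There are thus at most $(2N)^{nk}(nk+1)^{2nk}$ of them, and
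\[
\EE[Q\pq^n\mid\G]\le\big(2^kL^{2k+2}(nk+1)^{2k}\big)^n\le\big(C_kL^{4k+2}\big)^n.
\]
By the Markov inequality, $Q\pq>eC_kL^{4k+2}$ has conditional probability at most $e^{-L}$. A union bound over the edges concludes the proof, since $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rules}]
Item i) is Lemma \ref{lem:count} with a single class.

For ii), we first observe that the following arrays are negligible.
\begin{itemize}
\item[(a)] The product of a regular array and a $\G$-measurable array of size $\OP(N^{-1/2})$. Indeed, $\sqrt N$ times this product is regular, and so is its image under any $T$.
\item[(b)] A vector $u=\OP(N^{-1})$. Group the walks in $Tu$ by their last node. There are at most $N$ classes, so the Cauchy--Schwarz inequality gives $|(Tu)\pq|\le (NQ\pq)^{1/2}\max|u|$.
\item[(c)] An array $u=\OP(N^{-3/2})$. Argue as in (b), grouping the walks by their last edge into at most $N^2$ classes.
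\end{itemize}
In (b) and (c) the dependence of $u$ on $A$ is arbitrary. Now let $u=U+JU'+u'$ with $u'$ negligible. Then
\[
\eta u=\eta_1(U+JU')+\eta_2U+\big[\eta_2(JU'+u')+\eta_3u\big]+\eta_1u'.
\]
Since $JU'+u'=\OP(N^{-1/2})$, the first three terms are of type (a), (b) and (c) respectively. The last one is the image of $u'$ under a walk operator. This proves $\eta u\equiv0$, and $u=\mathbf 1$ gives $\eta\equiv0$.

Item iii) follows from
\[
\frac1{\kappa+\eta_1+\eta_2+\eta_3}=\frac1{\kappa+\eta_1}-\frac{\eta_2}{\kappa^2}+\OP(N^{-3/2}).
\]

In iv), suppose first that $\eta=\OP(N^{-1})$. The sum over all $r$ is a vector of size $\OP(N^{-1})$, and the term $r=q$ is $\OP(N^{-2})$. For a small $\eta$ this handles $\eta_2+\eta_3$, while the contribution of $\eta_1$ is $\G$-measurable and $\OP(N^{-1/2})$.
\end{proof}

\section{Gaussian approximations}\label{sect:gauss}

We now analyse one BP step. Set
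\[
z\ti\ai:=y_a-\sum_{j\ne i}A_{aj}x\ti\ja,\qquad
V\ti\ai:=\sum_{j\ne i}A_{aj}^2v\ti\ja,\qquad
h\ti\ia:=\sum_{b\ne a}A_{bi}\frac{z\ti\bi}{V\ti\bi}.
\]
We call the messages at time $t$ \emph{nearly Gaussian} if
\begin{equation}\label{eq:NG}
\sup_{s\in\R}\ e^{2|s|}\,\Big|\nu\ti\ia\big(x\ti\ia+s\big)-\phi_{0,v\ti\ia}(s)\Big|=\OP(N^{-3/2}).
\end{equation}

\begin{proposition}\label{prop:step}
Let $t\ge0$. Assume that $v\ti\ia=v\ti+\OP(N^{-1/2})$ and that $z\ti$ and $h\ti$ are $\OP(1)$. If $t\ge1$, assume also that the messages at time $t$ are nearly Gaussian. Then the messages at time $t+1$ are nearly Gaussian, and
\begin{equation}\label{eq:step}
\frac1{v\tp\ia}\approx2\beta+\sum_{b\ne a}\frac{A_{bi}^2}{V\ti\bi},\qquad
\frac{x\tp\ia}{v\tp\ia}\approx h\ti\ia.
\end{equation}
\end{proposition}

These assumptions are in force for the rest of the section, and we drop the time index from $z,V,h$. By \eqref{eq:conc}, $c\le V\le C$ w.h.p. Let $\xi_j:=s_j-x\ti\ja$ be the centred versions of the variables in \eqref{eq:BP}, and let $\langle\cdot\rangle$ be the average over them at fixed $A$. If $f\ai$ is the continuous density of $\sum_{j\ne i}A_{aj}\xi_j$, then
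\begin{equation}\label{eq:hatnu}
\hat\nu\ti\ai(s)\propto f\ai(z\ai-A_{ai}s).
\end{equation}
In the next lemma and its proof we mostly omit the subscript $a\to i$.

\begin{lemma}\label{lem:LLT}
Put $\rho=N^{-1}$ if $t=0$ and $\rho=N^{-2}$ if $t\ge1$. W.h.p.\ $f(z)>0$, and there are arrays $\omega,\omega'=\OP(\rho)$ such that, uniformly in $|u|\le1$,
\begin{equation}\label{eq:local}
\log\frac{f(z-u)}{f(z)}=\Big(\frac zV+\omega\Big)u-\Big(\frac1V+\omega'\Big)\frac{u^2}2+\OP(N^{-1})|u|^3+\OP(N^{-3}).
\end{equation}
Moreover, w.h.p., for all $u\in\R$,
\begin{equation}\label{eq:global}
\frac{f(z-u)}{f(z)}\le\exp\Big(\Big(\frac zV+\omega\Big)u+\frac{\beta u^2}4+N^{-2}\Big).
\end{equation}
If $t=0$, then $\omega\ai$ does not depend on the $i$-th column of $A$.
\end{lemma}

\begin{proof}
Let $\theta=0$ if $t=0$ and $\theta=z/V$ if $t\ge1$. Since $z=y_a$ at time $0$, in both cases
\[
\theta=\OP(1),\qquad|z-\theta V|\le1.
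\]
Let $\tilde\xi_j$ be independent variables, with the law of $\xi_j$ tilted by the factor $e^{\theta A_{aj}\xi_j}$. W.h.p.\ their densities and second moments are bounded by $C$. For $t=0$ this holds by assumption. For $t\ge1$ we have $|\theta A_{aj}|\le1$ w.h.p.\ and $\langle e^{\theta A_{aj}\xi_j}\rangle\ge1$, so \eqref{eq:NG} bounds the densities by $Ce^{-|s|}$. The sum $\sum_{j\ne i}A_{aj}\tilde\xi_j$ has density $\tilde f(x)\propto e^{\theta x}f(x)$ and characteristic function
\begin{equation}\label{eq:psi}
\psi(\lambda)=\prod_{j\ne i}\frac{\langle e^{(\theta+\ii\lambda)A_{aj}\xi_j}\rangle}{\langle e^{\theta A_{aj}\xi_j}\rangle}.
\end{equation}

\emph{Low frequencies.} Let $\Lambda:=N^{1/8}$. We claim that
\begin{equation}\label{eq:low}
\psi(\lambda)=e^{\ii\theta V\lambda-V\lambda^2/2}\big(1+\OP(\rho)(1+\lambda^4)\big),\qquad|\lambda|\le\Lambda.
\end{equation}
As $\rho\Lambda^4\le N^{-1/2}$, it suffices to obtain this error in the exponent.

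For $t=0$, let $\kappa_j=\langle\xi_j^3\rangle$, which is deterministic and bounded. The fourth moment bound gives
\[
\log\langle e^{\ii\tau\xi_j}\rangle=-\frac{v\zz\tau^2}2-\frac{\ii\kappa_j\tau^3}6+O(\tau^4),\qquad \tau\in[-c,c].
\]
Take $\tau=\lambda A_{aj}$ and sum over $j\ne i$. We have $\sum_jA_{aj}^4=\OP(N^{-1})$ by \eqref{eq:conc}, and $\sum_{j\ne i}\kappa_jA_{aj}^3=\OP(N^{-1})$ by the Hoeffding inequality given $\G$. This yields \eqref{eq:low}.

For $t\ge1$, by \eqref{eq:NG} the function $\log\big(e^{-v\ti\ja\zeta^2/2}\langle e^{\zeta\xi_j}\rangle\big)$ is analytic and $\OP(N^{-3/2})$ on the complex disc $|\zeta|\le1$. It vanishes at $0$ together with its first two derivatives, so by the maximum principle it is $\OP(N^{-3/2})|\zeta|^3$. Insert this in \eqref{eq:psi} and use $\sum_j|A_{aj}|^3=\OP(N^{-1/2})$ to get \eqref{eq:low}.

\emph{High frequencies.} Let $j_1,j_2\ne i$ be the indices of the two largest $|A_{aj}|$. W.h.p.\ $\sum_{j\ne i,j_1,j_2}A_{aj}^2\ge1/2$, which forces $A_{aj_1}^2,A_{aj_2}^2\ge1/(2N)$. Also $\Lambda\max_j|A_{aj}|\le1$ w.h.p. By Lemma \ref{lem:cf}, the $j$-th factor of \eqref{eq:psi} has modulus at most $e^{-cA_{aj}^2\Lambda^2}$ for $|\lambda|>\Lambda$, and it has $L^2$ norm at most $C|A_{aj}|^{-1/2}$. We use the Cauchy--Schwarz inequality for the factors $j_1,j_2$ and the pointwise bound for the others, and find
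\[
\int_{|\lambda|>\Lambda}|\psi(\lambda)|\,d\lambda\le C\sqrt N\,e^{-c\Lambda^2}.
\]

\emph{Inversion.} Put $\varphi:=\phi_{\theta V,V}$. Fourier inversion now gives $\tilde f=\varphi+r+\OP(N^{-3})$ uniformly on $\R$, where
\[
r(x):=\frac1{2\pi}\int_{-\Lambda}^{\Lambda}e^{-\ii\lambda x}\big(\psi(\lambda)-e^{\ii\theta V\lambda-V\lambda^2/2}\big)\,d\lambda.
\]
By \eqref{eq:low}, the real function $r$ and its first three derivatives are $\OP(\rho)$ uniformly on $\R$.

Fix $R\ge1$. Since $|z-\theta V|\le1$, we have $\varphi(z-u)\ge c_R>0$ for $|u|\le R$. Hence $\ell(u):=\log\big(1+r(z-u)/\varphi(z-u)\big)$ and its first three derivatives are $\OP(\rho)$ on $[-R,R]$. On this interval
\[
\log\frac{f(z-u)}{f(z)}=\theta u+\log\frac{\tilde f(z-u)}{\tilde f(z)}
=\frac{zu}V-\frac{u^2}{2V}+\ell(u)-\ell(0)+\OP(N^{-3}).
\]
Taylor's formula for $\ell$ gives \eqref{eq:local} on $[-R,R]$, with $\omega:=\ell'(0)$ and $\omega':=-\ell''(0)$. For $t=0$ the function $\ell$ depends only on $(A_{aj})_{j\ne i}$.

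For $|u|\le R$, \eqref{eq:global} follows from this expansion. For larger $u$, note that w.h.p.\ $\sup\tilde f\le C$, $\tilde f(z)\ge c$ and $|\theta-z/V-\omega|\le C$, with constants independent of $R$. Therefore
\[
\frac{f(z-u)}{f(z)}\le Ce^{\theta u}\le\exp\Big(\Big(\frac zV+\omega\Big)u+C(1+|u|)\Big).
\]
It is enough to choose $R$ so that $C(1+|u|)\le\beta u^2/4$ for $|u|\ge R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
For the edge $i\to a$ define
\[
H:=h\ia+\sum_{b\ne a}A_{bi}\omega\bi,\qquad
P:=2\beta+\sum_{b\ne a}\frac{A_{bi}^2}{V\bi}+\sum_{b\ne a}A_{bi}^2\omega'\bi.
\]
The sum containing $\omega'$ is small by Proposition \ref{prop:rules} iv). The sum containing $\omega$ is small as well. For $t\ge1$ it is $\OP(N^{-3/2})$ by the triangle inequality. For $t=0$, the Hoeffding inequality in the signs of the $i$-th column shows that the vector $\sum_bA_{bi}\omega\bi$ is $\OP(N^{-1})$, and the term $b=a$ is $\OP(N^{-3/2})$. In particular $H=\OP(1)$, and w.h.p.\ $2\beta\le P\le C$. Put $\mu:=H/P$ and $\sigma:=1/P$.

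By \eqref{eq:BP} and \eqref{eq:hatnu}, the density $\nu\tp\ia$ is proportional to
\[
F(s):=\phi_{\mu,\sigma}(0)\,e^{-\beta s^2}\prod_{b\ne a}\frac{f\bi(z\bi-A_{bi}s)}{f\bi(z\bi)}.
\]
For $|s|\le N^{1/4}$ we may sum \eqref{eq:local} over $b$, with $u=A_{bi}s$. Since $\phi_{\mu,\sigma}(0)e^{Hs-Ps^2/2}=\phi_{\mu,\sigma}(s)$ and $\sum_b|A_{bi}|^3=\OP(N^{-1/2})$, we get
\[
F(s)=\phi_{\mu,\sigma}(s)\big(1+\OP(N^{-3/2})(1+|s|^3)\big).
\]
For $|s|>N^{1/4}$ we use \eqref{eq:global}, $\sum_bA_{bi}^2\le2$ and $P\ge2\beta$. They show that w.h.p.\ both $F(s)$ and $\phi_{\mu,\sigma}(s)$ are at most $Ce^{Hs-\beta s^2/2}\le e^{-\beta s^2/4}$. As $\mu=\OP(1)$, the two ranges together give
\begin{equation}\label{eq:F}
F(s)=\phi_{\mu,\sigma}(s)+\OP(N^{-3/2})\,e^{-2|s-\mu|}\qquad\text{uniformly in }s\in\R.
\end{equation}
Thus $\int F=1+\OP(N^{-3/2})$, and \eqref{eq:F} also holds with $\nu\tp\ia$ in place of $F$. Integration against $s-\mu$ and $(s-\mu)^2$ yields
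\[
x\tp\ia=\mu+\OP(N^{-3/2}),\qquad v\tp\ia=\sigma+\OP(N^{-3/2}).
\]
The left-hand sides in \eqref{eq:step} are therefore $P$ and $H$ up to $\OP(N^{-3/2})$, which proves \eqref{eq:step}. By the mean value theorem we may also replace $(\mu,\sigma)$ by $(x\tp\ia,v\tp\ia)$ in \eqref{eq:F}. This is \eqref{eq:NG} at time $t+1$.
\end{proof}

\section{Derivation of the AMP equations}\label{sect:AMP}

The definitions of $v\ti$ and $\Delta\ti$ give, for $t\ge0$,
\begin{equation}\label{eq:scalars}
\frac1{v\tp}=2\beta+\frac\delta{v\ti},\qquad\Delta\ti=\frac{\delta v\tp}{v\ti}=1-2\beta v\tp.
\end{equation}
We shall use AMP in the form given in \cite{DMM}: $X\zz=0$, $Z^{(-1)}=0$ and
\begin{equation}\label{eq:XZ}
Z\ti=y-AX\ti+\frac{\Delta\tm}\delta Z\tm,\qquad X\tp=\Delta\ti\big(X\ti+A^TZ\ti\big).
\end{equation}
This defines the same sequence as \eqref{eq:AMP}. Both give $X^{(1)}=\Delta\zz A^Ty$. For $t\ge1$, substituting $\Delta\tm A^TZ\tm=X\ti-\Delta\tm X\tm$ in \eqref{eq:XZ} leads to
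\[
X\tp=\Delta\ti\Big(1+\frac1\delta\Big)X\ti+\Delta\ti A^T\big(y-AX\ti\big)-\frac{\Delta\ti\Delta\tm}\delta X\tm.
\]
This is \eqref{eq:AMP}, because $\Delta\ti(1+\delta-\Delta\tm)=\delta$ by \eqref{eq:scalars}.

The vector $y$ is regular, being deterministic and bounded. Hence all the vectors $X\ti$ and $Z\ti$ are regular.

\begin{proof}[Proof of Theorem \ref{th:main}]
We show by induction that
\begin{equation}\label{eq:ind}
v\ti\ia\approx v\ti,\qquad x\ti\ia\equiv X\ti_i-\Delta\tm A_{ai}Z\tm_a,
\end{equation}
and that the messages at time $t$ are nearly Gaussian if $t\ge1$. This implies \eqref{eq:main}, since $A_{ai}Z\tm_a=\OP(N^{-1/2})$. At $t=0$ both relations are equalities. Assume the claim at time $t$. Below, i)--iv) refer to Proposition \ref{prop:rules}.

By \eqref{eq:conc} we have $\sum_{j\ne i}A_{aj}^2\approx1/\delta$ and $\sum_{b\ne a}A_{bi}^2\approx1$. So iii) and iv) give in turn
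\begin{equation}\label{eq:V}
V\ti\ai\approx\frac{v\ti}\delta,\qquad\frac1{V\ti\ai}\approx\frac\delta{v\ti},\qquad\sum_{b\ne a}\frac{A_{bi}^2}{V\ti\bi}\approx\frac\delta{v\ti}.
\end{equation}
Next, $z\ti=y-Bx\ti$ and $B$ preserves $\equiv$. By \eqref{eq:ind}, ii) and \eqref{eq:XZ},
\[
z\ti\ai\equiv y_a-\sum_{j\ne i}A_{aj}X\ti_j+\Delta\tm Z\tm_a\sum_{j\ne i}A_{aj}^2\equiv Z\ti_a+A_{ai}X\ti_i.
\]
Thus ii) applies to $u=z\ti$, and with \eqref{eq:V} it gives $z\ti/V\ti\equiv(\delta/v\ti)z\ti$. Applying $B$, and then ii) again, we obtain
\begin{align*}
h\ti\ia&\equiv\frac\delta{v\ti}\Big(\sum_{b\ne a}A_{bi}Z\ti_b+X\ti_i\sum_{b\ne a}A_{bi}^2\Big)\\
&\equiv\frac\delta{v\ti}\Big((A^TZ\ti)_i+X\ti_i-A_{ai}Z\ti_a\Big)
=\frac{X\tp_i-\Delta\ti A_{ai}Z\ti_a}{v\tp}.
\end{align*}
In particular $z\ti$ and $h\ti$ are $\OP(1)$ by i), so Proposition \ref{prop:step} applies. The messages at time $t+1$ are nearly Gaussian, and by \eqref{eq:step}, \eqref{eq:scalars} and \eqref{eq:V},
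\[
\frac1{v\tp\ia}\approx\frac1{v\tp},\qquad
\frac{x\tp\ia}{v\tp\ia}\equiv\frac{X\tp_i-\Delta\ti A_{ai}Z\ti_a}{v\tp}.
\]
By iii), the array $\eta\ia:=v\tp\ia-v\tp$ is small. Item ii), with this $\eta$ and $u\ia=x\tp\ia/v\tp\ia$, gives $x\tp\ia\equiv v\tp u\ia$. This is \eqref{eq:ind} at time $t+1$.
\end{proof}

\section{Analysis of the memory term}\label{sect:memory}

The proof of Proposition \ref{prop:memory} uses three standard results.
\begin{itemize}
\item For a suitable $C$, the event $\Omega:=\{\|A\|_{\mathrm{op}}\le C\}$ has probability at least $1-2e^{-N}$ \cite[Theorem 4.4.5]{Ver}.
\item If $\delta$ converges in $(0,1)$, the empirical spectral distribution of $AA^T$ converges weakly in probability to a rescaled Marchenko--Pastur law, which has a density \cite[Theorem 3.10]{BS}.
\item A polynomial $S$ of degree at most $k$ in independent uniform signs satisfies Bonami's inequality $\|S\|_{L^n}\le(n-1)^{k/2}\|S\|_{L^2}$ for $n\ge2$ \cite[Theorem 9.21]{OD}.
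\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:memory}]
By \eqref{eq:AMP}, $X\ti=A^T\pi_t(AA^T)y$, where $\pi_0=0$ and, for $t\ge1$, $\pi_t$ is a polynomial of degree exactly $t-1$. Its coefficients are continuous functions of $\delta$.

Assume i). Put $D:=X\ti-X\tm$ and $E^{(\tau)}:=W^{(\tau)}-X^{(\tau)}$. Theorem \ref{th:main} gives $\|E^{(\tau)}\|_2=\OP(1)$ for $\tau=t,t+1$. Subtracting \eqref{eq:AMP} from \eqref{eq:nomemory}, we have entrywise
\[
\frac{\Delta\ti\Delta\tm}\delta D=\big(I-\Delta\ti A^TA\big)E\ti-E\tp+\OP(N^{-1/2}).
\]
Hence $\|D\|_2=\OP(1)$.

On the other hand, $\|D\|_2^2=y^Tg(AA^T)y$ with $g(\lambda):=\lambda(\pi_t(\lambda)-\pi_{t-1}(\lambda))^2$. The law of $A$ and the event $\Omega$ are invariant under permutations and sign changes of the rows. So $\EE[1_\Omega\, g(AA^T)]$ is a multiple of the identity, and
\[
\EE\big[1_\Omega\|D\|_2^2\big]=\|y\|_2^2\ \EE\Big[1_\Omega\,\frac1m\operatorname{tr}g(AA^T)\Big]\ge c\|y\|_2^2
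\]
for large $N$. The inequality follows from the Marchenko--Pastur theorem along subsequences on which $\delta$ converges, because $g$ is positive on $(0,\infty)$ outside a finite set. Since also $1_\Omega\|D\|_2^2\le C\|y\|_2^2$, the event $\|D\|_2^2\ge\frac c2\|y\|_2^2$ has probability bounded away from zero. Together with $\|D\|_2=\OP(1)$, this gives ii).

Assume ii). It suffices to show that $X^{(\tau)}=\OP(N^{-1/2})$ for each $\tau$, since then \eqref{eq:AMP} reduces to \eqref{eq:nomemory}. The entry $X^{(\tau)}_i$ is a linear combination, with bounded coefficients, of the sums $S=\sum_\gamma A_\gamma y_{p_k}$ over the walks from $i$ of odd length $k<2\tau$. A pair of walks contributes to $\EE[S^2\mid\G]$ only if it covers every edge an even number of times. By the parity of the degrees, the two walks then end at the same factor node $b$. Their union has at most $k-1$ nodes other than $i$ and $b$. Thus
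\[
\EE[S^2\mid\G]\le CN^{k-1}\max_{a,j}|A_{aj}|^{2k}\,\|y\|_2^2=\OP(N^{-1}).
\]
Bonami's inequality given $\G$, with $n=N^\varepsilon$, and the Markov inequality yield $S=\OP(N^{-1/2})$.
\end{proof}

\begin{remark}
In \cite{GP} the memory term is discarded through Lemma 3.6. That lemma asserts that $\sum_{b,j}A_{bi}A_{bj}Y\ti_{b\to j}=\OP(N^{-1/2})$, where $Y\ti_{b\to j}$ is the part of $x\ti_{j\to b}$ that depends on $b$. At $t=1$ one has $Y^{(1)}_{b\to j}=-\Delta\zz A_{bj}y_b$, so the sum equals
\[
-\Delta\zz\sum_bA_{bi}y_b\sum_jA_{bj}^2=-\frac{\Delta\zz}\delta(A^Ty)_i+\OP(N^{-1/2}).
\]
This is of order one for $y=(1,\dots,1)$.
\end{remark}

\appendix

\section{A bound on characteristic functions}\label{app}

Estimates of the following type are classical and go back to Statulevi\v cius \cite{Stat}. We include the short argument.

\begin{lemma}\label{lem:cf}
Suppose that the density and the second moment of $\xi$ are bounded by $M$. Then its characteristic function $\chi$ satisfies
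\[
\int|\chi(\lambda)|^2d\lambda\le2\pi M,\qquad|\chi(\lambda)|\le e^{-c\min(\lambda^2,1)},
\]
where $c>0$ depends only on $M$.
\end{lemma}

\begin{proof}
The first bound follows from the Plancherel identity. For the second, let $\lambda\ne0$ and choose $\alpha\in\R$ with $|\chi(\lambda)|=\EE\cos(\lambda\xi-\alpha)$. Put $L=2\sqrt M$, so that $\PP(|\xi|>L)\le1/4$. Put $d=\kappa\min(|\lambda|,1)$, where $\kappa\in(0,1]$ satisfies $M(L+4)\kappa\le1/4$.

The points $s\in[-L,L]$ for which $\lambda s-\alpha$ is within $d$ of $2\pi\mathbb Z$ are covered by at most $L|\lambda|/\pi+2$ intervals of length $2d/|\lambda|$. Their total length is at most $(L+4)\kappa$, so they have probability at most $1/4$. Hence $\cos(\lambda\xi-\alpha)\le\cos d$ with probability at least $1/2$, and $1-|\chi(\lambda)|\ge(1-\cos d)/2\ge d^2/\pi^2$.
\end{proof}

\end{document}
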